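# FREQUENCY COUNTING WITH FIXED SCHEDULES: UNIVERSAL PREDICTION AND A TOWER THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest forecast for a stationary ergodic process with $m$ values counts the symbols that followed the most recent block of length $t$ at its earlier occurrences in a window of length $s$. Algoet (1992) asserted that no nonrandom sequences $s_k,t_k$ make this forecast converge almost surely, for every such process, to the conditional distribution given the infinite past. We show that such sequences exist: $t_{k+1}=2^{t_k}$ and $s_k=km^{t_k}$ will do. Among schedules whose windows grow at least geometrically with the block length, we determine exactly which are universal. In this class tower growth of the block lengths is necessary, and without it a generic process receives almost completely wrong forecasts infinitely often. This gives a negative answer to a question of Morvai and Weiss. With tower growth and somewhat longer windows, counting also works for quantized processes in Polish spaces. For finite alphabets its add-one version then has $L^1$-dominated logarithmic loss, a property that Algoet posed as a challenge.

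*AMS subject classifications.* 60G10, 60G25, 62M20, 37A50.

*Key words and phrases.* Universal prediction, universal gambling, stationary ergodic process, maximal inequality.

## 1. Introduction

Let $\{J_t\}$ be a two-sided stationary ergodic process with values in $\{1,\dots,m\}$, $m\ge2$, and with unknown distribution $P$. Write $J=J_0$, $J^{-t}=(J_{-t},\dots,J_{-1})$ and $J^-=(\dots,J_{-2},J_{-1})$, and let $T$ be the left shift. A forecaster who wants to know $P(j|J^-)$ may collect the earlier occurrences of the block $J^{-t}$,

$$I_s^{-t}=\{\tau:\ 1\le\tau\le s,\ (J_{-\tau-t},\dots,J_{-\tau-1})=J^{-t}\},$$

and count what came next. Giving one extra tally to a fixed symbol $j_0$ leads to the estimate

$$\hat P_s(j|J^{-t})=\frac{1\{j=j_0\}+|\{\tau\in I_s^{-t}:J_{-\tau}=j\}|}{1+|I_s^{-t}|}.\tag{1}$$

We call $t$ the context length and $s$ the window. If first $s\to\infty$ and then $t\to\infty$, the estimate tends to $P(j|J^-)$ almost surely. The difficulty is to take both limits at once. A *schedule* is a nonrandom sequence of pairs of positive integers $(s_k,t_k)$ with $t_k\to\infty$. It is *universal* if, for every stationary ergodic $P$,

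$$\hat P_{s_k}(j|J^{-t_k})\to P(j|J^-)\quad\text{a.s. for all }j.\tag{2}$$

**Problem 1** (Universal schedules). Is there a universal schedule? If so, which schedules are universal?

Cover (1975) asked whether $P(j|J^-)$ can be learned almost surely by any method. Ornstein (1978) showed that it can, by choosing the window and the context length through an elaborate inspection of the data. Algoet (1992) extended this scheme to Polish spaces. In his Section 5.1 he states, without proof, that the inspection is unavoidable because no nonrandom sequences satisfy (2) universally. Morvai, Yakowitz and Györfi (1996) found a much simpler scheme, in which the contexts are again selected by stopping times. Morvai, Yakowitz and Algoet (1997) obtained convergence in mean with nonrandom context lengths. For real-valued processes, Györfi, Morvai and Yakowitz (1998) showed that a classical partitioning estimate can be inconsistent.

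We shall see that universal schedules exist. Let $\mathscr T$ be the set of values taken by $t_k$, and for $t\in\mathscr T$ let $\sigma(t)=\min\{s_k:t_k=t\}$. Call $\mathscr T$ *sparse* if

$$\sup_{t\ge1}\,|\mathscr T\cap[t,2^t]|<\infty.\tag{3}$$

Thus a sparse set is a finite union of sequences that grow at least like a tower of exponentials. In Section 2 we prove that a schedule with sparse $\mathscr T$ is universal if and only if

$$\sum_{t\in\mathscr T}\exp\{-\varepsilon\,\sigma(t)m^{-t}\}<\infty\quad\text{for every }\varepsilon>0.\tag{4}$$

Call a schedule *regular* if, for some $\theta>1$, the ratio $\sigma(t)/\theta^t$ is eventually nondecreasing along $\mathscr T$. In Section 4 we prove that a regular universal schedule must be sparse. Hence (3) and (4) together characterize universality among regular schedules.

The schedules used in statistics are not sparse. Morvai and Weiss (2005) studied a counting estimate whose context length is logarithmic in the sample size, and proved that it is consistent in probability and in time average. Morvai and Weiss (2007, Section 3) expected almost sure convergence given a growing past as well, and left this open.

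**Problem 2** (Logarithmic context lengths). Does the estimate of Morvai and Weiss converge to $P(j|J^-)$ almost surely for every stationary ergodic process?

The lower bound of Section 4 shows that it does not. Slowing down is no remedy: $t=\lfloor\log\log s\rfloor$ fails too.

The last problem comes from gambling. Bailey (1976) proposed betting according to a universal prediction scheme. Algoet (1992, Section 2) pointed out that the argument needs an integrability condition, and left the construction of estimates that satisfy it as a challenge.

**Problem 3** (Dominated logarithmic loss). Find estimates that converge almost surely to $P(j|J^-)$, and whose logarithmic losses have an integrable supremum, for every stationary ergodic $P$.

Morvai, Yakowitz and Algoet (1997) constructed estimates whose logarithmic losses converge in mean, and remarked that the almost surely consistent schemes might lack this property. In Section 3 we show that add-one counts solve Problem 3 when $\mathscr T$ is sparse and $s_k\ge t_km^{t_k}$.

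We use the following standard forms of the maximal ergodic theorem; see Krengel (1985, Chapter 1).

**Lemma 1.** *Let $S$ preserve a probability measure, let $f$ be bounded and measurable, and put $f^*=\sup_{n\ge1}n^{-1}\sum_{0\le i<n}f\circ S^i$.*

(a) *If $f\ge0$, then $P\{f^*>\varepsilon\}\le E\{f\}/\varepsilon$ and $E\{(f^*)^2\}\le4E\{f^2\}$.*

(b) *If $f^*\ge0$ a.s., then $E\{f\}\ge0$.*

## 2. Universal prediction with fixed schedules

### 2.1. Averages along recurrences

Fix $t$. Let $\cdots<\tau_{-1}<\tau_0=0<\tau_1<\cdots$ be the times $\tau$ at which $(J_{\tau-t},\dots,J_{\tau-1})=J^{-t}$, and put $S=T^{\tau_1}$. On each cylinder $\{J^{-t}=w\}$ this is the first return map. It is invertible and measure preserving, $S^i=T^{\tau_i}$, and functions of $J^{-t}$ are $S$-invariant.

The theorem of Kac (1947) gives $E\{|\tau_i|;\,J^{-t}=w\}\le|i|$. As in Morvai, Yakowitz and Algoet (1997), Markov's inequality then gives, for every set $W$ of words of length $t$ and every integer $n\geq1$,

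$$P\{|I_s^{-t}|<n,\ J^{-t}\in W\}\le n|W|/s.\tag{5}$$

Write

$$A_nf=\frac1n\sum_{0\le i<n}f\circ S^{-i},\qquad f^*=\sup_nA_nf.$$

Let $B$ be a set of symbols, $h=1\{J\in B\}$ and $p_v=E\{h|J^{-v}\}$. The estimate (1) is such an average, with $j_0$ standing in for the unseen $J$. Thus

$$|\hat P_s(B|J^{-t})-A_nh|\le1/n,\qquad n=1+|I_s^{-t}|.\tag{6}$$

A past of length $u\gg m^t$ usually contains many occurrences of $J^{-t}$. A persistent bias in the counts must therefore show up as a movement of the martingale $p_v$ between $v=t$ and $v=u$, however long the window is. The next lemma makes this precise. The use of martingale differences at recurrence times goes back to Morvai, Yakowitz and Györfi (1996).

**Lemma 2.** *Let $u>t$ and $r\ge1$ be integers, and put*

$$D_\pm=\max_{t\le v\le u}\,[\pm(p_v-p_t)],\qquad\delta=\frac{rm^t}{u-t}.$$

*There is a random variable $G\ge0$ such that, almost surely,*

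$$\pm(A_nh-p_t)\le D_\pm^*+G+r/n\quad\text{for all }n\ge1,\tag{7}$$

*and such that, for every $\varepsilon>0$,*

$$P\{G>2\varepsilon\}\le\varepsilon^{-1}(2e^{-r\varepsilon^2/2}+\delta),\qquad E\{G^2\}\le4(r^{-1}+\delta).\tag{8}$$

*Consequently,*

$$P\Big\{\sup_{n\ge r/\varepsilon}|A_nh-p_t|>4\varepsilon\Big\}\le\frac{16}{\varepsilon^2}E\{p_u^2-p_t^2\}+\frac{2e^{-r\varepsilon^2/2}+\delta}{\varepsilon}.\tag{9}$$

**Proof.** For $v\ge0$ let $\mathscr H_v$ be generated by $J_{-t},\dots,J_{v-1}$. Then $E\{h\circ T^v|\mathscr H_v\}=p_{t+v}\circ T^v$, and $\tau_0,\tau_1,\dots$ are stopping times for this filtration. Define

$$\xi_i=\sum_{v\ge0}1\{\tau_i=v\}\,(h-p_{t+v})\circ T^v,\qquad i\ge0.$$

These are martingale differences bounded by 1, because $E\{\xi_i|\mathscr H_{\tau_i}\}=0$ and $\xi_i$ is $\mathscr H_{\tau_{i+1}}$-measurable.

Put $F=|r^{-1}\sum_{i<r}\xi_i|$ if $\tau_{r-1}\le u-t$, and $F=1$ otherwise. The second case has probability at most $\delta$, by Kac's bound. Azuma's inequality and orthogonality give

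$$P\{F>\varepsilon\}\le2e^{-r\varepsilon^2/2}+\delta,\qquad E\{F^2\}\le r^{-1}+\delta.$$

If $\tau_i\le u-t$, then $(h-p_t)\circ S^i-\xi_i$ lies between $-D_-\circ S^i$ and $D_+\circ S^i$. Since $D_\pm\ge0$, in both cases

$$\pm\sum_{0\le i<r}(h-p_t)\circ S^i\le\sum_{0\le i<r}D_\pm\circ S^i+rF.$$

Cut the sum defining $A_n(h-p_t)$ into blocks of $r$ terms and a remainder of fewer than $r$ terms. Applying the last inequality to each block proves (7), with

$$G=\sup_{q\ge1}\frac1q\sum_{0\le l<q}F\circ S^{1-r-lr}.$$

Lemma 1(a) for the map $S^{-r}$, together with $F\le\varepsilon+1\{F>\varepsilon\}$, gives (8).

Finally, let $D=\max(D_+,D_-)$. Lemma 1(a) and Doob's inequality give $E\{(D^*)^2\}\le16E\{p_u^2-p_t^2\}$. Now (9) follows from (7), (8) and Chebyshev's inequality. □

From now on $u=u(t)=2^{2^t}$. Sparseness enters through the following observation.

**Lemma 3.** *Let $\mathscr T$ be sparse. Then $\sum_{t\in\mathscr T}t^{-\gamma}<\infty$ for all $\gamma>0$, and every bounded nondecreasing sequence $V_t$ satisfies*

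$$\sum_{t\in\mathscr T}(V_{u(t)}-V_t)<\infty.$$

**Proof.** Let $C$ be the supremum in (3). There are at most $C$ points of $\mathscr T$ between consecutive terms of the tower $1,2,4,16,\dots$, which proves the first claim. Each interval $[t,u(t)]$ contains at most $2C$ points of $\mathscr T$. Hence each increment $V_{v+1}-V_v$ occurs in at most $2C$ terms of the second sum. □

### 2.2. Sparse schedules

The process that needs the longest windows is the *fair die*, whose outcomes are independent and uniform. For it we need a Poisson approximation.

**Lemma 4.** *For the fair die, let $s\le tm^t$ and $\lambda=(s-t)^+m^{-t}$. Let $N_j$ count the $\tau\in I_s^{-t}$ with $\tau>t$ and $J_{-\tau}=j$. Let $\Delta$ be the total variation distance between the conditional law of $(N_1,\dots,N_m)$ given $J^{-t}$ and the law of $m$ independent Poisson variables with mean $\lambda/m$. Then $E\{\Delta\}\le20t^2m^{-t}$. Also, $P\{I_t^{-t}\ne\varnothing\}\le tm^{-t}$.*

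**Proof.** We use Theorem 2 of Arratia, Goldstein and Gordon (1989). Suppose each indicator $Y_\alpha$ in a finite family is independent of the collection of those outside a neighborhood of $\alpha$. Then the family is within total variation distance $4(b_1+b_2)$ of independent Poisson variables with the same means. Here $b_1$ is the sum of $E\{Y_\alpha\}E\{Y_\beta\}$ over neighboring pairs, and $b_2$ is the sum of $E\{Y_\alpha Y_\beta\}$ over neighboring pairs with $\alpha\ne\beta$.

Condition on $J^{-t}$ and take the indicators of $\{\tau\in I_s^{-t},J_{-\tau}=j\}$ for $t<\tau\le s$. Each has mean $m^{-t-1}$. Two are neighbors when $|\tau-\tau'|\le t$, so $b_1\le s(2t+1)m^{-2t}$.

Two blocks of length $t$ at different places agree with probability $m^{-t}$, even if they overlap. Since $J^{-t}$ is uniform and independent of the blocks at lags greater than $t$, two such blocks both equal $J^{-t}$ with probability $m^{-2t}$. Thus $E\{b_2\}\le2ts\,m^{-2t}$, and the bound on $E\{\Delta\}$ follows. The last claim is a union bound. □

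**Theorem 1.** *For a schedule with sparse $\mathscr T$, the following are equivalent.*

(i) *The schedule is universal.*

(ii) *The convergence (2) holds for the fair die.*

(iii) *Condition (4) holds.*

*In that case, for every stationary ergodic process and every $j$,*

$$\sup_{s\ge\sigma(t)}|\hat P_s(j|J^{-t})-P(j|J^-)|\to0\quad\text{a.s. as }t\to\infty\text{ in }\mathscr T.\tag{10}$$

**Proof.** Assume (iii). We first find numbers $0\le n_t\le t$ such that

$$\sum_{t\in\mathscr T}e^{-\varepsilon n_t}<\infty\ \text{ for all }\varepsilon>0,\qquad|I_{\sigma(t)}^{-t}|\ge n_t\ \text{ for all large }t\in\mathscr T\text{ a.s.}\tag{11}$$

If the process is not the fair die, its entropy rate is smaller than some $c<\log m$. Let $W_t$ be the set of words of length $t$ with probability at least $e^{-ct}$. Then $|W_t|\le e^{ct}$, and the Shannon–McMillan–Breiman theorem shows that $J^{-t}\in W_t$ eventually almost surely. By (4), $\sigma(t)\ge m^t$ for large $t$. Thus (5) and the Borel–Cantelli lemma give (11) with $n_t=t$.

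For the fair die, apply Lemma 4 with $s=\min\{\sigma(t),tm^t\}$, and denote the parameter by $\lambda_t$. We have $\lambda_t\ge\min\{\sigma(t)m^{-t},t\}-1$, and the Poisson lower tail bound gives

$$P\{|I_{\sigma(t)}^{-t}|<\lambda_t/2\}\le e^{-\lambda_t/8}+20t^2m^{-t}.$$

So (11) holds with $n_t=\lambda_t/2$.

Now fix $0<\varepsilon<1$ and apply (9), for large $t\in\mathscr T$, with $r=\lfloor\varepsilon n_t\rfloor$. The bounds are summable over $\mathscr T$. Indeed, the first term is handled by Lemma 3 with $V_t=E\{p_t^2\}$, the exponential term by (11), and $\delta\le tm^t/(u(t)-t)$. Hence $\sup_{n\ge n_t}|A_nh-p_t|\to0$ almost surely along $\mathscr T$. Together with (6), (11) and martingale convergence, this proves (10), and so (i).

Clearly (i) implies (ii). It remains to show that (2) fails for the fair die when the series (4) diverges for some $\varepsilon>0$.

The terms with $\sigma(t)>tm^t$ have a finite sum, so we discard them. By sparseness, the rest of $\mathscr T$ splits into finitely many sequences in which the successor $t'$ of $t$ exceeds $u(t)$. Keep one along which the series diverges. After dropping finitely many terms, we have $t'\ge\sigma(t)+t$.

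In the notation of Lemma 4, with $s=\sigma(t)$, let $E_t$ be the event

$$1+N_{j_0}\ge(1+2\gamma)\frac\lambda m,\qquad\sum_{j\ne j_0}N_j\le(1+\gamma)\frac{(m-1)\lambda}m.$$

Under the Poisson law the two requirements are independent. The second has probability at least $\gamma/(1+\gamma)$, by Markov's inequality. If $\gamma>0$ is small enough, Stirling's formula shows that the first has probability at least $c'e^{-\varepsilon\lambda}$ for all $\lambda\ge0$, with $c'>0$. The errors $\Delta$ are almost surely summable, so

$$\sum_tP\{E_t|J^{-t}\}=\infty\quad\text{a.s.}$$

The event $E_t$ is determined by $J^{-t'}$. By Lévy's conditional Borel–Cantelli lemma, $E_t$ occurs infinitely often. Also, $I_t^{-t}$ is eventually empty. Hence, almost surely, for infinitely many $t$,

$$\hat P_{\sigma(t)}(j_0|J^{-t})\ge\frac{1+2\gamma}{1+2\gamma+(m-1)(1+\gamma)}>\frac1m.\qquad\square$$

**Remark 1.** Let $t_1=1$ and $t_{k+1}=2^{t_k}$. The windows $s_k=km^{t_k}$ give a universal schedule, whereas $s_k=\lceil Cm^{t_k}\log(k+1)\rceil$ fails for every constant $C>0$. A forecast for every large window $s$ is obtained by using the largest $t_k$ with $km^{t_k}\le s$. By (10) these forecasts also converge almost surely.

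### 2.3. Processes with values in a Polish space

Let $\{X_t\}$ be stationary ergodic with values in a Polish space. Choose increasing finite fields $\mathscr G_t$ of Borel sets whose union contains a base for the topology. By repeating fields, we may arrange that $\mathscr G_t$ has $m_t\le2^t$ atoms.

Let $\mathscr F^{-t}$ be generated by the $\mathscr G_t$-atoms of $X_{-t},\dots,X_{-1}$, and define $I_s^{-t}$ for the process quantized by $\mathscr G_t$. As in Algoet (1992), let $\hat P_s(dx|\mathscr F^{-t})$ be the empirical distribution of the points $X_{-\tau}$, $\tau\in I_s^{-t}$, together with one fixed point.

**Theorem 2.** *If $\mathscr T$ is sparse and $\sigma(t)\ge t\,m_t^{\,t}$ for $t\in\mathscr T$, then*

$$\hat P_{s_k}(dx|\mathscr F^{-t_k})\to P(dx|X^-)\quad\text{weakly a.s.}$$

**Proof.** Fix $B\in\bigcup_t\mathscr G_t$. For large $t$, apply Lemma 2 to the process quantized by $\mathscr G_t$, with $h=1\{X_0\in B\}$. Then $p_t=E\{h|\mathscr F^{-t}\}$, and $p_u$ is a conditional expectation given a subfield of $\mathscr F^{-u}$. Hence

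$$E\{p_u^2-p_t^2\}\le V_u-V_t,\qquad\text{where }V_v=E\{E\{h|\mathscr F^{-v}\}^2\}.$$

By (5) and Lemma 3, (11) holds with $n_t=\lceil\sqrt t\,\rceil$. Also, $\delta\le t2^{t^2}/(u(t)-t)$ when $r\le t$. The argument that led from (11) to (10) therefore gives

$$\hat P_{s_k}(B|\mathscr F^{-t_k})\to P(B|X^-)\quad\text{a.s.}$$

This holds simultaneously for all $B$ in the countable field $\bigcup_t\mathscr G_t$. Every open set $O$ is an increasing union of such sets, so $\liminf_k\hat P_{s_k}(O|\mathscr F^{-t_k})\ge P(O|X^-)$. This is weak convergence. □

**Remark 2.** The portfolio results in Theorems 7–9 of Algoet (1992) use only the weak almost sure convergence of the prediction scheme. They therefore hold with these nonadaptive estimates.

## 3. Gambling with add-one counts

The estimate (1) can vanish, and a gambler who follows it can be ruined. The classical remedy is to give every symbol one tally:

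$$\tilde P_s(j|J^{-t})=\frac{1+|\{\tau\in I_s^{-t}:J_{-\tau}=j\}|}{m+|I_s^{-t}|}.$$

For the true conditional probabilities, Breiman (1957) and Chung (1961) proved that

$$E\Big\{\sup_t\,[-\log P(J|J^{-t})]\Big\}<\infty.\tag{12}$$

The add-one counts inherit this property on a sparse schedule.

**Theorem 3.** *Suppose that $\mathscr T$ is sparse and $s_k\ge t_km^{t_k}$ for all $k$. For every stationary ergodic process with values in $\{1,\dots,m\}$, we have $\tilde P_{s_k}(j|J^{-t_k})\to P(j|J^-)$ a.s., and*

$$E\Big\{\sup_k\,[-\log\tilde P_{s_k}(J|J^{-t_k})]\Big\}<\infty.\tag{13}$$

**Proof.** Convergence follows from Theorem 1, since the counts tend to infinity by (11).

Fix $j$ and let $h=1\{J=j\}$. For $t\in\mathscr T$ put $r=\lceil t^{1/3}\rceil$ and

$$a_t=\inf_{n\ge2r^2}A_nh,\qquad a_t'=\inf_{n\ge1}A_nh,\qquad C_t=\{|I_{\sigma(t)}^{-t}|<2r^2\}.$$

On $\{J=j\}$ the extra tally accounts exactly for $J$ itself. With $n=1+|I_s^{-t}|$, we get $\tilde P_s(j|J^{-t})=nA_nh/(n+m-1)\ge A_nh/m$. On this event the supremum in (13) is therefore at most

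$$\log(4m)+\sup_t\log\frac1{p_t}+\sum_{t\in\mathscr T}1_{C_t}\log\frac1{a_t'}+\sum_{t\in\mathscr T}\log^+\frac{p_t}{4a_t}.\tag{14}$$

In view of (12), it suffices to integrate the two sums over $\{h=1\}$.

For the first sum, apply Lemma 1(b) to $f=\varepsilon-h1\{a_t'<\varepsilon\}$. This gives $P\{h=1,a_t'<\varepsilon\}\le\varepsilon$, and hence $E\{h\log^2(1/a_t')\}\le2$. By (5), $P(C_t)\le2r^2/t$. The Cauchy–Schwarz inequality bounds the integral of the $t$th term by $O(t^{-1/6})$, which is summable by Lemma 3.

For the second sum we localize the maximal inequality to the event

$$B_t=\Big\{\inf_{n\ge r^2}A_nh<p_t/2\Big\}.$$

Fix $x\ge0$, and let $\eta=e^{-x}p_t/4$, which is $S$-invariant. Put

$$f=2\eta1_{B_t}-h1\{a_t<\eta\}.$$

We claim that $f^*\ge0$. If $a_t\ge\eta$ at $\omega$, then already $f(\omega)\ge0$. Otherwise $A_nh(\omega)<\eta$ for some $n\ge2r^2$. For $0\le i\le n/2$ we then have

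$$A_{n-i}h(S^{-i}\omega)<2\eta\le p_t/2,$$

so $S^{-i}\omega\in B_t$. Thus $A_nf(\omega)\ge\eta-A_nh(\omega)>0$, which proves the claim.

Lemma 1(b) now gives $P\{h=1,a_t<e^{-x}p_t/4\}\le\frac12e^{-x}E\{p_t1_{B_t}\}$. Integrating over $x$ yields

$$E\Big\{h\log^+\frac{p_t}{4a_t}\Big\}\le\tfrac12E\{p_t1_{B_t}\}.\tag{15}$$

By (7), on $B_t$ either $D_-^*>p_t/4$ or $G+1/r>p_t/4$. Hence, with $0/0=0$,

$$p_t1_{B_t}\le16\big[(D_-/\sqrt{p_t})^*\big]^2+4(G+1/r).$$

The last term has mean $O(t^{-1/6})$, by (8). For the other term, note that

$$D_-/\sqrt{p_t}\le2\max_{t\le v\le u}(\sqrt{p_t}-\sqrt{p_v})^+,$$

and that the sequence under the maximum is a submartingale. Lemma 1(a), Doob's inequality and the inequality $(\sqrt y-\sqrt z)^2\le z\log(z/y)-z+y$ give

$$E\big\{[(D_-/\sqrt{p_t})^*]^2\big\}\le64E\{(\sqrt{p_t}-\sqrt{p_u})^2\}\le64E\{p_u\log p_u-p_t\log p_t\}.$$

The sequence $E\{p_t\log p_t\}$ is bounded and nondecreasing. By Lemma 3, the right side of (15) is summable over $\mathscr T$. □

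**Remark 3.** This carries out Bailey's plan for add-one counts. Given $n$ past outcomes, let the gambler bet according to $\tilde P_{s_k}$ with context length $t_k$, where $k$ is the largest index with $s_k+t_k\le n$. If there is no such index, he bets uniformly.

Breiman's (1957) theorem states that $n^{-1}\sum_{i<n}g_i\circ T^i\to E\{g\}$ a.s. whenever $g_i\to g$ a.s. and $E\{\sup_i|g_i|\}<\infty$. By Theorem 3 it applies to the logarithmic losses. At uniform odds, the gambler's wealth therefore grows at the optimal rate $\log m-H(J|J^-)$, where $H(J|J^-)$ is the entropy rate. No division of capital among several strategies is needed.

## 4. Schedules that are not universal

We now show that tower growth is not an artifact of Lemma 2. For $\theta>1$, a *$\theta$-chain of length $N$* is a list of pairs $(s(r),t(r))$, $1\le r\le N$, taken from the schedule, such that

$$t(1)<\cdots<t(N)\le2^{t(1)},\qquad1\le\frac{s(1)}{\theta^{t(1)}}\le\cdots\le\frac{s(N)}{\theta^{t(N)}}.$$

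A long chain allows a small set of altered symbols to mislead the forecaster many times over, at different places for different members of the chain.

**Lemma 5.** *Suppose that, for some $\theta>1$, the schedule contains arbitrarily long $\theta$-chains. Then for every integer $q\ge4$, the stationary distributions satisfying*

$$P\{\hat P_{s_k}(J|J^{-t_k})\le3/q\ \text{ for some }k\ge q\}>1-3/q\tag{16}$$

*are weakly dense among all stationary distributions on $\{1,\dots,m\}^{\mathbb Z}$.*

**Proof.** See the Appendix.

**Theorem 4.** *Suppose that, for some $\theta>1$, the schedule contains arbitrarily long $\theta$-chains. Then there is a weakly dense $G_\delta$ set of stationary distributions, all ergodic, under which*

$$P(J|J^-)=1\quad\text{and}\quad\liminf_k\hat P_{s_k}(J|J^{-t_k})=0\qquad\text{a.s.}\tag{17}$$

**Proof.** The stationary distributions form a compact metrizable space. The event in (16) is a union of cylinders, so (16) defines an open set of distributions. This set is dense by Lemma 5.

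Parthasarathy (1961) proved that the ergodic distributions form a dense $G_\delta$, and that the distributions carried by single periodic orbits are dense. The entropy rate is upper semicontinuous and vanishes on periodic orbits, so the distributions of zero entropy also form a dense $G_\delta$.

Intersect all these sets and apply Baire's theorem. For $P$ in the intersection, zero entropy gives $P(J|J^-)=1$ a.s. The events in (16) have probabilities tending to 1 as $q\to\infty$, so almost surely infinitely many of them occur. □

Under (17) the past determines the next outcome, yet the forecast infinitely often gives that outcome almost no chance. We can now state the characterization.

**Theorem 5.** *A regular schedule is universal if and only if it satisfies (3) and (4). If a regular schedule violates (3), then the conclusion of Theorem 4 holds.*

**Proof.** By Theorem 1, only the second assertion needs proof. After replacing the constant $\theta$ in the definition of regularity by its square root, we may assume that $\sigma(t)/\theta^t$ is eventually nondecreasing and at least 1. If (3) fails, the sets $\mathscr T\cap[t,2^t]$ have unbounded size as $t\to\infty$. With their windows $\sigma(\cdot)$, they give arbitrarily long $\theta$-chains. □

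In particular, (17) holds generically for $s_k=k$ with $t_k=\lfloor c\log k\rfloor$, for any $c>0$, or with $t_k=\lfloor\log\log k\rfloor$. It also holds generically for $t_k=k$ and any windows satisfying $s_{k+1}\ge2s_k$, however fast they grow.

We turn to Problem 2. Given the $n+1$ most recent outcomes, the estimate of Morvai and Weiss uses the longest context of length at most $K_n=\max\{1,\lfloor0.1\log_mn\rfloor\}$ that has at least $\lceil\sqrt n\,\rceil$ earlier occurrences in the data. It reports the relative frequencies of the symbols following those occurrences.

**Corollary 1.** *There is a stationary ergodic process for which the estimate of Morvai and Weiss almost surely fails to converge to $P(\cdot|J^-)$.*

**Proof.** If $K_n=t\ge2$, then the available window $n+1-t$ is at least $m^{10t}+1-t$, and $\lceil\sqrt n\,\rceil\le m^{5t+5}$. By (5), the probability of fewer than $m^{5t+5}$ occurrences in this smallest window is $O(m^{-4t})$.

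Hence, almost surely for all large $n$, the selected context length is $K_n$ and the estimate is within $n^{-1/2}$ of $\hat P_{n+1-K_n}(\cdot|J^{-K_n})$. The schedule $(n+1-K_n,K_n)$ is regular and uses every context length. Theorem 5 applies. □

There is also a form of the threshold that needs no regularity assumption.

**Corollary 2.** *Let $\mathscr T$ be an infinite set of positive integers. There is a function $\sigma$ for which (10) holds for every stationary ergodic process if and only if $\mathscr T$ is sparse.*

**Proof.** If $\mathscr T$ is sparse, take $\sigma(t)=tm^t$ in Theorem 1. Conversely, given $\sigma$, choose a regular schedule with context lengths $\mathscr T$ and windows at least $\sigma$. By (10) it is universal, so Theorem 5 gives (3). □

**Remark 4.** Our theorems do not decide schedules that are neither sparse nor contain long chains. Such a schedule might hold the window fixed while the context length runs through a long stretch of values. We do not know whether one of them can be universal.

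## APPENDIX

We prove Lemma 5. The process will be a periodic sequence with a small density of alterations. The alterations come from independent random words that are repeated on many scales. Hierarchical constructions have served as counterexamples in this subject since Bailey (1976). Here the scales are tuned so that each member of a chain has a small, nearly independent chance of meeting one misleading word that has been copied many times.

We identify the alphabet with the integers modulo $m$, and fix $q$.

**The periodic background.** Call a word $v=(v_0,\dots,v_{b-1})$ *admissible* if

$$b\ge q^2,\qquad M:=\binom bq\le\theta^{b/2},$$

and $v$ differs from each of its nontrivial cyclic shifts in more than $4q$ places.

Every periodic distribution is a weak limit of those generated by admissible words with $b\to\infty$. To see this, repeat a period to a large length $b$. Then replace each symbol by a uniform one, independently with a small probability $\delta$. For each nonzero shift $d$ there are at least $b/3$ disjoint pairs $\{i,i+d\}$ modulo $b$. These pairs carry unequal symbols independently, each with probability at least $\delta/2$. By a union bound over $d$, with probability tending to 1 the new word is admissible and at most $2\delta b$ symbols have changed.

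Since periodic distributions are dense, it suffices to do the following for each admissible $v$. We construct a stationary process satisfying (16) that differs, at any given time with probability $q/b$, from the stationary periodic process generated by $v$.

**Coding.** A *letter* is a subset of $\{0,\dots,b-1\}$ with $q$ elements. There are $M$ letters. A sequence of letters $\{U_n\}$ is coded by

$$x_{bn+a}=v_a+1\{a\in U_n\}\pmod m,\qquad0\le a<b.$$

Any $b$ consecutive symbols of $x$ contain at most $2q$ alterations. By admissibility, two equal blocks of length $b$ in $x$ start at places that are congruent modulo $b$.

Let $t\ge2b$ and $l=\lfloor t/b\rfloor-1$. A place *matches* $bn+a$ if the same $t$ symbols precede both. The coding has two properties.

(C1) Every place that matches $bn+a$ has the form $bn'+a$, where the $l$ letters preceding $n'$ equal those preceding $n$.

(C2) Suppose $a\notin U_n$ and $a<\max U_n$. Let $U'$ be obtained from $U_n$ by replacing its largest element by $a$. If $U_{n'}=U'$ and the $l+2$ letters preceding $n'$ equal those preceding $n$, then $bn'+a$ matches $bn+a$, but $x_{bn'+a}\ne x_{bn+a}$.

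For (C1), note that the context contains the codes of the last $l$ letters. For (C2), note that it lies within the codes of the last $l+2$ letters and the first $a$ symbols of the current letter, and that $U'$ agrees with $U_n$ below $a$.

**Choice of scales.** Let $\lambda=M^{-g}$ for a large integer $g$, and put $N=\lceil\lambda^{-3/2}\rceil$. Next let $\Gamma$ be a large integer. Below, $o(1)$ refers to $\Gamma\to\infty$ with $q$, $v$ and $\lambda$ fixed.

Put $c=1/(2b)$. There is a $\theta$-chain of length $N$ with

$$t(1)\ge\Gamma,\qquad t(r+1)-t(r)\ge\Gamma,\qquad t(N)\le2^{c\,t(1)}.\tag{18}$$

Indeed, a sufficiently long chain has $\Gamma\le t(1)\le c2^{c\,t(1)}$. Starting from its first member, keep every $\Gamma$th member until $2N$ have been kept. If the first $N$ of these violate the last inequality in (18), then $t(2N)\le2^{t(1)}\le2^{c\,t(N+1)}$, so the last $N$ satisfy it. For large $\Gamma$, all members of the chain have schedule index $k\ge q$.

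Define

$$l_r=\lfloor t(r)/b\rfloor-1,\qquad n_r=\lambda M^{l_r},\qquad n_0=n_1,\qquad d_r=n_r/n_{r-1},\qquad l_*=l_N+2.$$

These are integers for large $\Gamma$. By (18),

$$l_*/n_0=o(1),\qquad1/d_r=o(1)\quad(2\le r\le N).\tag{19}$$

The first relation is where the chain's lying below a single exponential is used.

Put $\rho_0=1$. Recursively, let $R_r$ be the largest multiple of $q$ not exceeding $s(r)/(2bn_r\rho_{r-1})$, and put

$$\rho_r=\rho_{r-1}R_r,\qquad L_r=n_r\rho_r.$$

Because $M\le\theta^{b/2}$, the ratio defining $R_1$ is at least $\theta^{t(1)/2}/(2b)$. For $r\ge2$ the ratio is at least

$$\frac{s(r)}{s(r-1)\,d_r}\ge\frac{\theta^{\Gamma/2}}M.$$

So for large $\Gamma$ we have $R_r\ge q$, and consequently

$$2L_r\le s(r)/b<4L_r.\tag{20}$$

**The process.** A *seed*, or *0-zone*, is a word of $n_0$ independent uniform letters. An *$r$-zone* is made by concatenating $d_r$ independent $(r-1)$-zones and writing the result $R_r$ times in succession. A *site* is a seed together with an offset in $\{0,\dots,n_0-1\}$. Thus an $r$-zone has length $L_r$ and involves $n_r$ sites, each of which is copied to exactly $\rho_r$ positions.

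Let $\{U_i\}$ be a two-sided concatenation of independent $N$-zones, one of which starts at 0. Choose $n$ uniformly in $\{0,\dots,L_N-1\}$ and $a$ uniformly in $\{0,\dots,b-1\}$, independently of each other and of the seeds. Then

$$J_i=x_{bn+a+i}$$

is stationary, and it differs from the periodic background with probability $q/b$ at each time. It remains to prove (16).

The site, seed and zones at position $n$ will be called *current*. The position $n$ is described by independent uniform digits:

- the offset $e$ of the current site;
- for each $r$, the index $\alpha_r\in\{0,\dots,d_r-1\}$ of the current $(r-1)$-zone in its concatenation;
- for each $r$, the index $\beta_r\in\{0,\dots,R_r-1\}$ of the repetition that contains $n$.

By (19), with probability $1-o(1)$,

$$2l_*\le e<n_0-l_*,\qquad\alpha_r\ge4\quad(2\le r\le N).\tag{21}$$

We condition on values of $e$ and the $\alpha_r$ that satisfy (21).

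Let $Y_r$ consist of the current $r$-zone and the four $r$-zones before it. Let $Z_r$ be the $r$-zone just before the current one. By (21), the five zones in $Y_r$ use disjoint sets of seeds, and for $r<N$ they lie in the current $(r+1)$-zone. Hence $Z_1,\dots,Z_N$ use disjoint sets of seeds, none of which includes the current seed. Which seeds these zones use does not depend on the $\beta_r$.

By (20), the positions $n'$ with $1\le n-n'\le s(r)/b$ lie in $Y_r$ and include all of $Z_r$.

**Accidental matches.** Call a position an *$r$-candidate* if the $l_r$ letters before it equal those before $n$. Call a site *inner* if its offset is at least $l_*$. Either all copies of an inner site are $r$-candidates or none is, so we may apply the term to the site itself. We exclude three events.

(a) *Some inner site of the current seed, other than the current site, is an $r$-candidate for some $r$.* Such a site is a 1-candidate. Two blocks of length $l_1$ at different offsets in a seed agree with probability $M^{-l_1}$, even if they overlap. So this event has probability at most $n_0M^{-l_1}=\lambda$.

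(b) *For some $r$, more than $\rho_r/q$ positions of $Y_r$ with offset less than $l_*$ are $r$-candidates.* The $l_r$ letters before such a position have offsets outside $[l_*,n_0-l_*)$. By (21), the $l_r$ letters before $n$ have offsets inside this interval, so the two words are independent. The expected number of these candidates is therefore

$$5L_r(l_*/n_0)M^{-l_r}=5\lambda\rho_r\,l_*/n_0.$$

By Markov's inequality and (19), the event has probability $o(1)$.

(c) *For some $r$ we have $\zeta_r\ge2$, where $\zeta_r$ counts the inner sites of $Y_r$ outside the current seed that are $r$-candidates.* The words of length $l_r$ before two distinct such sites agree with probability $M^{-l_r}$. The word before $n$ is uniform and independent of both. Hence

$$E\{\zeta_r(\zeta_r-1)\}\le(5n_r)^2M^{-2l_r}=25\lambda^2,\tag{22}$$

and the event has probability at most $13N\lambda^2$.

**A misleading match.** The hypothesis of (C2) on $a$ and $U_n$ fails with probability at most $q/b+1/(q+1)<2/q$. When it fails, put $U'=U_n$.

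Call level $r$ *early* if $\beta_r<R_r/q$. This has probability $1/q$. If level $r$ is early, let $\xi_r$ count the inner sites of $Z_r$ that carry the letter $U'$ and are preceded by the same $l_r+2$ letters as $n$. Otherwise put $\xi_r=0$.

Given $a$ and the current seed, the variables $\xi_1,\dots,\xi_N$ are independent, because they depend on disjoint sets of seeds and on different digits $\beta_r$. Each has conditional mean

$$\mu=q^{-1}(1-l_*/n_0)\,n_rM^{-l_r-3}=q^{-1}(1-l_*/n_0)\lambda M^{-3}.$$

This mean is nonrandom, so the $\xi_r$ are uncorrelated. For large $\Gamma$ we have $\mu\ge\lambda/(2qM^3)$.

Since $\xi_r\le\zeta_r$, (22) gives $E\{\xi_r^2\}\le\mu+25\lambda^2$, which is at most $2\mu$ if $\lambda$ is small. Chebyshev's inequality yields

$$P\{\xi_1=\cdots=\xi_N=0\}\le\frac2{N\mu}\le4qM^3\lambda^{1/2}.$$

Adding the exceptional probabilities, including that of (21), gives at most

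$$2/q+\lambda+13N\lambda^2+4qM^3\lambda^{1/2}+o(1).$$

This is less than $3/q$ if we choose first $\lambda$ small and then $\Gamma$ large.

Outside the exceptional events, take $r$ with $\xi_r\ge1$, and consider the estimate with window $s(r)$ and context length $t(r)$. A site counted by $\xi_r$ has $\rho_r$ copies in $Z_r$. By (C2), each copy gives a match inside the window that is followed by a symbol different from $J$.

By (C1) and the exclusion of (a) and (c), every other match comes from a position with offset less than $l_*$, or from an earlier copy of the current site. There are at most $\rho_r/q$ matches of the first kind, since (b) is excluded. Those of the second kind lie in the current $r$-zone. They number at most $(\beta_r+1)\rho_{r-1}\le\rho_r/q$, since level $r$ is early. As $\rho_r\ge q$,

$$\hat P_{s(r)}(J|J^{-t(r)})\le\frac{1+2\rho_r/q}{1+\rho_r}\le\frac3q.$$

This proves (16), and with it Lemma 5. □
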